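# MULTI-ARMED BANDIT PROBLEMS WITH MULTIPLE PLAYS AND A FIXED NUMBER OF SWITCHES

Claude

*Autonomous unpublished manuscript*

We ask how many switches are needed for logarithmic regret when $m$ out of $p$ arms are played at each stage and the horizon $n$ is known. Let $\Delta$ be the smallest difference between two mean rewards. We prove that a rule making at most $s$ switches can have regret $O(\Delta^{-2}\log n)$, uniformly in the unknown means, if and only if $s\ge p-m$ and
$$\binom{s-p+2m}{m}>s .$$
Below this threshold $\log n$ must be replaced by a power of $n$, whatever power of $\Delta$ is allowed. Thus no budget suffices for one play, two plays need $p+\sqrt{2p}+O(1)$ switches, and a fixed number $m\ge2$ of plays needs $p+(1+o(1))(m!\,p)^{1/m}$. For $m\ge2$, giving up uniformity in the means saves at most one switch. The results cover both i.i.d. and Markovian rewards.

KEY WORDS: Multi-armed bandit, multiple plays, switching budget, logarithmic regret, selection.

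## 1. INTRODUCTION

This paper concerns the bandit problem of Agrawal, Hegde and Teneketzis [1]. Out of $p$ arms with unknown mean rewards, $m$ are played at every stage, and each replacement of one arm by another counts as a switch. In [1] multiple plays and switching are handled by separate devices: the rule of Anantharam *et al.* [2], which extends that of Lai and Robbins [3], is run on the blocks of [4]. This gives asymptotically optimal regret with $o(\log n)$ switches on average.

The two features interact, however. Arms that are in play together can be compared to any accuracy without a single switch. We ask what this is worth. Given the horizon, can a number of switches that depends on neither the horizon nor the means give logarithmic regret, and what is the smallest such number? For $m\ge2$ some finite number will do, since the arms can be compared in pairs. We find the exact number for all $p$ and $m$.

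The closest earlier work treats single plays. Perchet *et al.* [5] and Gao *et al.* [6] limit the number of batches, and Simchi-Levi and Xu [7] limit the number of switches. With a fixed limit, the uniform gap-dependent regret then grows as a power of $n$. The case $m=1$ of our lower bound is a statement of this kind, and we claim no novelty for it. At each fixed configuration of the means, Jin *et al.* [8] attain the optimal asymptotic regret with a bounded expected number of rounds. Switches between sets of arms are counted in [9] for assortment problems and in [10] for adversarial rewards, and in both the counts grow with the horizon. Selection from a stream of arms, from external memory, and from uncertainty intervals is studied in [11], [12] and [13], under other cost measures. We know of no earlier determination of the budget for multiple plays.

Three ingredients are borrowed. Lower bounds built on a hierarchy of scales appear in [5–7, 11]. Sampling until confidence intervals separate is standard [14]. Binomial counting of the kind used here is familiar from the egg-dropping puzzle [15], from dynamic data structures [16] and from checkpointing [17].

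Section 2 sets up the problem and defines the threshold. Section 3 shows that smaller budgets fail, and Section 4 gives a rule that meets the threshold.

## 2. PROBLEM FORMULATION

Let $1\le m<p$. The arms are independent, and arm $j$ yields the rewards $X_{j1},X_{j2},\dots$ on its successive plays. Their law is determined by the unknown mean $\theta_j\in[0,1]$. Any compact interval of means can be brought to this form by rescaling the rewards. We call $\theta=(\theta_1,\dots,\theta_p)$ a configuration.

A rule chooses at each stage $t\le n$ a set $\phi_t$ of $m$ arms. It may use the horizon $n$, the past observations and an independent random seed. Arms not in play are *idle*. The rule has *budget* $s$ if, almost surely,
$$S_n:=\sum_{t=1}^{n-1}|\phi_{t+1}\setminus\phi_t|\le s .$$
The shortfall of a set $M$ of $m$ arms and the sampling regret are
$$g(M,\theta):=\max_{|M'|=m}\sum_{j\in M'}\theta_j-\sum_{j\in M}\theta_j,\qquad R_n'(\theta):=E_\theta\sum_{t=1}^n g(\phi_t,\theta). \tag{2.1}$$
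This is the sampling regret of [1], exactly for i.i.d. rewards and up to a bounded term for Markovian rewards. With a cost $C$ per switch, the total regret is at most $R'_n(\theta)+Cs$.

Writing $\theta_{(1)}\ge\dots\ge\theta_{(p)}$ for the ordered means, put
$$\Delta(\theta):=\min_{i\ne j}|\theta_i-\theta_j|,\qquad \Gamma(\theta):=\theta_{(m)}-\theta_{(m+1)} .$$
When $\Gamma(\theta)>0$, the $m$ arms with the largest means are the *$m$-best* arms and the others are *inferior*.

Let $P_\lambda^t$ be the law of the first $t$ rewards of an arm with mean $\lambda$, and let $\bar X_t$ be their average. We use two assumptions, with constants $\gamma\ge2$ and $\kappa>0$.

**A1** $P_\lambda^t\{|\bar X_t-\lambda|>x\}\le\gamma e^{-tx^2/\gamma}$ for all $\lambda$, $t$ and $x>0$.

**A2** For each $t$ the laws $P^t_\lambda$ are equivalent, and $E_\lambda\big[(dP^t_{\lambda'}/dP^t_\lambda)^2\big]\le e^{\kappa t(\lambda-\lambda')^2}$.

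The upper bounds use only A1, and the lower bounds use only A2. Both assumptions hold in the following cases.

CASE A (i.i.d. rewards). The rewards are normal with a known variance, or are rescaled Bernoulli variables with success probability in a compact subinterval of $(0,1)$.

CASE B (Markovian rewards). The rewards form an irreducible chain on a finite set, with stationary mean $\lambda$. The initial probabilities are positive, the set of possible transitions does not depend on $\lambda$, and all these probabilities are Lipschitz in $\lambda$. See appendix R1.

Define
$$s^*=s^*(p,m):=\min\Big\{s\ge p-m:\ \binom{s-p+2m}{m}>s\Big\}, \tag{2.2}$$
with $\min\emptyset=\infty$. Trying every arm takes $p-m$ switches, so $r^*:=s^*-(p-m)$ is the number of times that an arm may be brought back. By appendix R2:

- $r^*=\infty$ if and only if $m=1$;
- $r^*\ge1$, with equality if and only if $p<2m$;
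- for $m=2$, $r^*$ is the least $r$ with $r(r+1)/2\ge p-2$;
- for fixed $m\ge2$, $r^*\sim(m!\,p)^{1/m}$ as $p\to\infty$.

For $p=100$ some values are as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 | 7 | 12 | 51 |
|---|---|---|---|---|---|---|---|---|
| $r^*$ | $\infty$ | 14 | 7 | 5 | 4 | 3 | 2 | 1 |

It is convenient to describe a run of a rule by its *entries*. Entries $1,\dots,m$ bring in the arms $e_1,\dots,e_m$ of $\phi_1$, in order of index. Each switch is a further entry $N$, at which an arm $e_N$ comes in and an arm $o_N$ leaves. Simultaneous switches are listed in a fixed order. Let $M_N$ be the set in play after entry $N$. Let $t_N$ be the number of stages completed before entry $N$, with $t_N=\infty$ if there is no such entry. A rule with budget $s$ makes at most $m+s$ entries.

## 3. LOWER BOUNDS FOR THE SAMPLING REGRET

We state three lower bounds and then prove them with common tools. The first is the main one.

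THEOREM 3.1 *Assume A2. Let $p-m\le s<s^*$ and $a\ge1$. Put $\rho=(a+1)/2$ and $\alpha=1/(1+\rho+\dots+\rho^s)$. There is $c>0$ such that, for all large $n$, every rule with budget $s$ satisfies*
$$\sup_\theta\ \Delta(\theta)^aR_n'(\theta)\ge c\,n^{\alpha}. \tag{3.1}$$

Budgets below $p-m$ are covered by the case $s=p-m$. The second bound concerns the criterion of [1–4], in which $\theta$ is fixed while $n$ grows.

THEOREM 3.2 *Assume A2 and $m\ge2$. Suppose that a rule with budget $s$ is given for each $n$, and that $R'_n(\theta)=O(\log n)$ for every fixed $\theta$ with $\Delta(\theta)>0$. Then $s\ge s^*-1$.*

The third bound explains why $\Delta^{-2}\log n$ is the right target. No finite budget lowers the exponent 2, and when $p\ge2m$ none allows $\Gamma$ in place of $\Delta$.

THEOREM 3.3 *Assume A2, and fix $s<\infty$ and $a>0$. There is $c>0$ such that, for all large $n$, every rule with budget $s$ satisfies*

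i) $\sup_\theta\Delta(\theta)^aR_n'(\theta)\ge n^c$, *if $a<2$;*

ii) $\sup_\theta\Gamma(\theta)^aR_n'(\theta)\ge n^c$, *if $p\ge2m$.*

### 3.1 Forcing a Switch

A *history* of length $N$ is an event $H_N$ that prescribes the arms entering and leaving at entries $1,\dots,N$ and requires $t_K\le\tau_K$ for $K\le N$. Here $\tau_1\le\dots\le\tau_N$ are given integer deadlines. Put

- $u_j(N)=0$ if arm $j$ has not entered before entry $N$;
- $u_j(N)=\tau_L$ if $j$ left at an entry $L\le N$ and did not enter at $L+1,\dots,N-1$;
- $u_j(N)=\tau_N$ otherwise.

Then $H_N$ is determined by the seed and the first $u_j(N)$ rewards of each arm $j$. To see this, run the rule until it makes entry $N$, departs from the prescription, or misses a deadline.

LEMMA 3.1

i) *If an event $H$ is determined by the seed and the first $u_j$ rewards of each arm $j$, then*
$$P_\theta(H)^2\le P_{\theta'}(H)\exp\Big(\kappa\sum_ju_j(\theta_j-\theta_j')^2\Big).$$

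ii) *Let $N\ge m$, $g(M_N,\theta)>0$ and $\max(1,2\tau_N)\le\tau_{N+1}\le n$. If*
$$R_n'(\theta)\le\tfrac14\,P_\theta(H_N)\,g(M_N,\theta)\,\tau_{N+1}, \tag{3.2}$$
*then $H_N$ extends to a history $H_{N+1}$, with deadline $\tau_{N+1}$, such that $P_\theta(H_{N+1})\ge P_\theta(H_N)/(2p^2)$.*

*Proof* Part (i) follows from the Cauchy–Schwarz inequality and A2.

On $H_N\cap\{t_{N+1}>\tau_{N+1}\}$ the set $M_N$ is played for at least $\tau_{N+1}/2$ stages. By (3.2) this event has probability at most $P_\theta(H_N)/2$. There are at most $p^2$ choices of $(e_{N+1},o_{N+1})$, and (ii) follows. □

### 3.2 The Stack

We shall choose the means as the entries are revealed. When the rule removes an arm, later arms are placed so close above it that its samples cannot separate it from them. The following bookkeeping counts how often the rule can be caught in this way.

Suppose that a sequence of entries is given, some of them *marked*. Let $\delta_1,\delta_2,\dots$ be integer powers of 2 with
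$$(2p+2)\delta_1\le1,\qquad\delta_{N+1}\le\delta_N/4. \tag{3.3}$$
We maintain a stack of marked entries, a depth $D_N$ and a base $b_N$. Initially the stack is empty, $D_0=0$ and $b_0=2p\delta_1$. At entry $N$ there are two cases.

a) If $o_N=e_K$ for an entry $K$ on the stack, we say that $N$ *cuts* $K$. Remove $K$ and all later entries from the stack, and put $D_N=D_K+1$ and $b_N=b_K+\delta_K$.

b) Otherwise put $D_N=D_{N-1}$ and $b_N=b_{N-1}$.

Let $\Sigma_N$ be the stack at this point. Then push $N$ if it is marked. The arm of each entry in $\Sigma_N$ has been in play ever since that entry. These arms are therefore distinct members of $M_N\setminus\{e_N\}$, and
$$|\Sigma_N|\le m-1. \tag{3.4}$$

Put $w_N=b_N+\delta_N$ and $W_N=[b_N,b_N+2\delta_N]$. Then $w_N$ is an odd multiple of $\delta_N$. Also $W_1\subset[0,1]$, and for $N\ge2$
$$W_N\subset W_K\ \text{ in case (a)},\qquad W_N\subset W_{N-1}\ \text{ in case (b)}. \tag{3.5}$$

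LEMMA 3.2

i) *The sequence $b_N$ is nondecreasing, and $w_K\le b_N$ for every marked $K<N$ with $K\notin\Sigma_N$.*

ii) *Let $r\ge0$. If $N$ is marked and $D_K<r$ for all $1\le K<N$, then at most $\binom{r+m}{m}-r+D_N$ of the entries $1,\dots,N$ are marked.*

*Proof* We first show that
$$K\in\Sigma_L\ \Longrightarrow\ W_L\subset[b_K,w_K]\ \text{ and }\ D_L\ge D_K. \tag{3.6}$$
If $L=K+1$, then $L$ falls under case (b) and (3.6) follows from (3.3). If $L>K+1$, then either $L$ falls under case (b) and $K\in\Sigma_{L-1}$, or $L$ cuts some $K'$ with $K\in\Sigma_{K'}$. Induction and (3.5) give (3.6).

i) Suppose that $N$ cuts $K$. Then $K\in\Sigma_L$ for $K<L<N$, so $b_L<w_L\le w_K=b_N$ for $K\le L<N$. Hence the base does not decrease, and every entry $L$ removed from the stack has $w_L\le b_N$.

ii) Give each marked entry $L$ the word that lists the depths of the entries in $\Sigma_L$, in order, followed by $D_L$. By (3.4) and (3.6) this word is nondecreasing and has length at most $m$.

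Order words lexicographically, with a word preceding its extensions. The words of successive marked entries increase strictly. Indeed, if no cut occurs after one marked entry, up to and including the next, the word is extended. Otherwise, let $K$ be the last entry cut. The letter $D_K$ is then increased by one and the letters after it are deleted.

By appendix R2 there are $\binom{r+m}{m}-1$ nonempty nondecreasing words of length at most $m$ over $\{0,\dots,r-1\}$. If $D_N\ge r$, all marked entries before $N$ have such words, and the bound follows. If $D_N<r$, the word of $N$ is of this kind too. The $r-1-D_N$ one-letter words $(d)$ with $D_N<d<r$ come after it and have not been used, and the bound follows again. □

### 3.3 Proofs of the Theorems

*Proof of Theorem 3.1* Put $r=s-p+m$, so that $\binom{r+m}{m}\le s$. Let $A$ be the larger of 1 and the supremum in (3.1). Define
$$q_m=2^{-p},\qquad q_{N+1}=e^{-36\kappa}\big(q_N/(2p^2)\big)^2 .$$
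Fix $\delta_1,\dots,\delta_m$ satisfying (3.3). For $N\ge m$, let $\delta_{N+1}$ be the largest power of 2 with
$$\delta_{N+1}^2\le\frac{q_N\,\delta_N^{a+1}}{2^{a+3}A}. \tag{3.7}$$
Then (3.3) holds throughout. Take the deadlines $\tau_N=\delta_N^{-2}$. For $N\ge m$ we have $\tau_{N+1}\le2^{a+5}A\tau_N^\rho/q_N$. Hence $\tau_{m+s+1}\le c'A^{1/\alpha}$, with $c'$ independent of $n$ and of the rule. It suffices to derive a contradiction from $\tau_{m+s+1}\le n$.

Consider any sequence of entries, and mark all of them. Let $N^*$ be the first $N\ge1$ with $D_N=r$, or $\infty$ if there is none. After $N^*$ we always use case (b), so that $D_N=r$ and $b_N=b_{N^*}$ from then on.

Define sets of *free* arms by $F_1=\{1,\dots,p\}$ and
$$F_N=F_K\setminus\{e_{K+1},\dots,e_{N-1}\}\ \text{ in case (a)},\qquad F_N=F_{N-1}\setminus\{e_{N-1}\}\ \text{ in case (b)}.$$
Define configurations $v^N$ as follows. Start from $v^0_j=2j\delta_1$. Obtain $v^N$ from $v^{N-1}$ by changing the mean of $e_N$ to $w_N$ if $e_N\in F_N$, and by making no change otherwise.

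*Claim 1* If $j\in F_N$, then $j\notin M_N\setminus\{e_N\}$, and $u_j(N)(x-v_j^{N-1})^2\le4$ for all $x\in W_N$.

*Claim 2* $|F_N|\ge p+D_N-N+1$ for all $N$, and $|F_N|\ge m+1$ for $N\le N^*$.

*Claim 3* For $m\le N\le m+s$ there is a configuration $\theta^N$ with $\Delta(\theta^N)\ge\delta_N/2$ and $g(M_N,\theta^N)\ge\delta_N/2$. It differs from $v^N$ in at most one coordinate $j$, and for this coordinate $j\notin M_N$ and $u_j(N)(\theta_j^N-v_j^N)^2\le4$.

*Proof of Claim 1* We show by induction that each $j\in F_N$ is of one of two types. Either it has not entered before entry $N$, or it left at some $L\le N$, did not enter at $L+1,\dots,N-1$, and satisfies
$$W_N\subset[v_j^{N-1},\,v_j^{N-1}+2\delta_L].$$
In case (b) this property is inherited from $F_{N-1}$ by (3.5). In case (a) it is inherited from $F_K$, unless $j=e_K$. But then $e_K\in F_K$, so $v_j^{N-1}=w_K=b_N$, and we take $L=N$. The claim follows because $\tau_L=\delta_L^{-2}$.

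*Proof of Claim 2* The first inequality holds for $N=1$ and is preserved in case (b). In case (a),
$$|F_N|\ge(p+D_K-K+1)-(N-K-1)=p+D_N-N+1 .$$
For $N\le N^*$, Lemma 3.2(ii) gives $N\le s-r+D_N$. Hence $|F_N|\ge p-s+r+1=m+1$.

*Proof of Claim 3* Each coordinate of $v^N$ is an initial value or one of $w_1,\dots,w_N$. The initial values are distinct even multiples of $\delta_1$ and do not exceed $b_0$, while $w_K$ is an odd multiple of $\delta_K$. So the coordinates are distinct multiples of $\delta_N$.

Put $L=\min(N,N^*)$. For $L<K\le N$ we have $w_K=b_L+\delta_K<w_L$. By Lemma 3.2(i) and (3.4), at most $m-1$ coordinates of $v^N$ exceed $w_L$.

Suppose first that there is $j\in F_N\setminus\{e_N\}$. Then $j\in F_L$, and $j$ did not enter at $L,\dots,N$. Obtain $\theta^N$ by moving its mean to $w_L+\delta_L/2$. Claim 1, applied at $L$, gives the required bound on this move. The new mean is an odd multiple of $\delta_L/2$, so the coordinates of $\theta^N$ are distinct multiples of $\delta_N/2$. Arm $j$ is now $m$-best and is not in $M_N$.

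Suppose next that $F_N\subset\{e_N\}$. By Claim 2, $N>N^*$ and $|F_N|\ge m+s-N+1\ge1$, so $F_N=\{e_N\}$. Each arm of $F_{N^*}$ has therefore received a mean $b_{N^*}+\delta_K$ at some entry $K\in[N^*,N]$. There are at least $m+1$ such arms, and $e_N$ has the smallest of these means. Under $\theta^N=v^N$, the set $M_N$ thus contains an inferior arm.

In both cases $M_N$ is not the set of $m$-best arms, so $g(M_N,\theta^N)\ge\Delta(\theta^N)\ge\delta_N/2$. This proves Claim 3.

We now construct histories with
$$P_{\theta^N}(H_N)\ge q_N,\qquad m\le N\le m+s. \tag{3.8}$$
For $N=m$, prescribe the most likely value of $\phi_1$. Its probability does not depend on the configuration and is at least $2^{-p}$.

Suppose that (3.8) holds for $N$. Since $R'_n(\theta^N)\le A(2/\delta_N)^a$, Claim 3 and (3.7) give (3.2). So there is an extension with
$$P_{\theta^N}(H_{N+1})\ge q_N/(2p^2). \tag{3.9}$$

If $N<m+s$, put $\|x\|^2=\sum_ju_j(N+1)x_j^2$. Each of the three steps
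$$\theta^N\to v^N\to v^{N+1}\to\theta^{N+1}$$
has length at most 2 in this seminorm. For the first step, use Claim 3 and the fact that $u_j(N+1)=u_j(N)$ for $j\notin M_N$. For the second and third, use Claims 1 and 3 at $N+1$. Thus $\|\theta^N-\theta^{N+1}\|\le6$, and Lemma 3.1(i) turns (3.9) into (3.8) for $N+1$.

For $N=m+s$, (3.9) says that the rule makes $m+s+1$ entries with positive probability. This contradicts its budget. □

*Proof of Theorem 3.2* Suppose that $s\le s^*-2$. If $s\ge p-m$, put $r=s-p+m$. Then
$$s+1\ge\binom{r+m+1}{m}\ge\binom{r+m}{m}+r+2 .$$
If $s<p-m$, increase $s$ to $p-m$ and put $r=0$. In both cases
$$m+s=p+r,\qquad\binom{r+m}{m}\le p-m. \tag{3.10}$$

This time mark only the first entry of each arm, and again let $N^*$ be the first $N\ge1$ with $D_N=r$. An arm whose first entry is $N<N^*$ receives the mean $w_N$ permanently. We use deadlines $\tau_N=c_N\lceil\log n\rceil$, with $c_1=\dots=c_m=0$. Once the integer $c_N$ is known, we choose $\delta_N$ to satisfy (3.3) and
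$$4\kappa c_N\delta_N^2\le1/2. \tag{3.11}$$

We build histories whose entries and constants do not depend on $n$, and whose probabilities are bounded away from zero along an infinite set of horizons. The probability of $H_N$ depends only on the means of arms that entered before $N$. To start, choose a value of $\phi_1$ that has probability at least $2^{-p}$ for infinitely many $n$. This defines $H_1,\dots,H_m$.

Let $m\le N<N^*$. Apply Lemma 3.2(ii) to the last marked entry up to $N$. By (3.10), at most $p-m-1$ arms have entered. Complete their means to a fixed configuration with distinct coordinates in which an arm that has not entered has mean 1. Then $M_N$ has positive shortfall and the regret is $O(\log n)$. So Lemma 3.1(ii) applies with a large enough constant $c_{N+1}$. Pass to an infinite set of horizons that share the same extension.

The budget forbids entry $m+s+1$, so this process reaches $N^*$. Let $Z$ be the set of arms that have not entered before $N^*$. Then $|Z|\ge m+1$. Give these arms distinct means in $(b_{N^*},w_{N^*})$. We obtain a fixed $\theta$ with distinct positive coordinates, and $P_\theta(H_{N^*})\ge q>0$ for infinitely many $n$.

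By (3.5) and induction, for every $N$ there are $D_N$ cutting entries $L\le N$ with $W_N\subset W_L$. Take such entries $L_1,\dots,L_r$ for $N^*$, and let $Y=\{o_{L_1},\dots,o_{L_r}\}$. These arms are distinct, because each arm has only one marked entry. The mean of $o_{L_i}$ is $b_{L_i}\le b_{N^*}$, so every arm of $Y$ is inferior under $\theta$.

For $j\in Z$, let $B_j$ be the event that $H_{N^*}$ holds and $j$ has no entry $K$ with $t_K\le n/2$. For $j\in Y$, define $B_j$ in the same way with "second entry" in place of "entry".

Obtain $\theta'$ from $\theta$ by moving $\theta_j$ to $w_{N^*}+\delta_{N^*}/2$. The coordinates remain distinct, and $j$ is $m$-best by Lemma 3.2(i) and (3.4). On $B_j$ arm $j$ is idle for at least $n/4$ stages when $n$ is large, so
$$P_{\theta'}(B_j)=O(n^{-1}\log n).$$
If $j\in Z$, the event $B_j$ involves no reward of $j$. If $j=o_{L_i}$, it involves at most $\tau_{L_i}$ of them, and $|\theta_j-\theta'_j|\le2\delta_{L_i}$. Lemma 3.1(i) and (3.11) now give
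$$P_\theta(B_j)^2=O(n^{-1/2}\log n)\to0 .$$

Hence, with probability at least $q/2$ for infinitely many $n$, all $p$ first entries and the $r$ second entries of $Y$ have $t_K\le n/2$. By (3.10) these are all the entries that the budget allows. So $e_{m+s}$ stays in play for at least $n/2$ stages. Along a further subsequence, all this happens with $e_{m+s}$ equal to one fixed arm $j$, with probability bounded away from zero.

If $j\in Y$, the regret under $\theta$ is linear along this subsequence. If $j\notin Y$, entry $m+s$ is the first entry of $j$. The probability that $j$ first enters at entry $m+s$, with $t_{m+s}\le n/2$, does not depend on $\theta_j$. So the regret is linear once $\theta_j$ is changed to 0. Either conclusion contradicts the hypothesis. □

*Proof of Theorem 3.3* Let $A$ be the larger of 1 and the supremum in question. We fix a configuration $\theta^0$ and build histories with $P_{\theta^0}(H_N)\ge q_N$, where now
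$$q_m=2^{-p},\qquad q_N'=e^{-\kappa p}q_N^2,\qquad q_{N+1}=e^{-\kappa p}\big(q_N'/(2p^2)\big)^2 .$$
Take $\tau_m$ to be a large constant, and write $\delta_N=\tau_N^{-1/2}$.

At step $N$ we choose $\theta$ so that $\sum_ju_j(\theta_j-\theta_j^0)^2\le p$, both for $u=u(N)$ and for the vector $u=u(N+1)$ of any extension. Lemma 3.1(i) gives $P_\theta(H_N)\ge q_N'$. Provided that (3.2) holds, parts (ii) and (i) of that lemma then give $P_{\theta^0}(H_{N+1})\ge q_{N+1}$.

For (ii), let all means in $\theta^0$ equal $1/2$. Obtain $\theta$ by adding $\delta_N$ to the means of $m$ arms outside $M_N$. Then $\Gamma(\theta)=\delta_N\le g(M_N,\theta)$, and (3.2) holds if
$$\tau_{N+1}\ge4A\tau_N^{(a+1)/2}/q'_N. \tag{3.12}$$

For (i), let $\theta^0$ have $m-1$ distinct means in $[3/4,1]$, two "middle" means equal to $1/2$, and the remaining means distinct in $[0,1/4]$. There are two cases.

- If $M_N$ misses a middle arm, add $\delta_N$ to its mean. Then $\Delta(\theta)=\delta_N\le g(M_N,\theta)$, and (3.12) suffices again.
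- If $M_N$ contains both middle arms, add $\delta_{N+1}$ to the mean of one of them. Then $\Delta(\theta)=\delta_{N+1}$. The set $M_N$ misses an arm with mean at least $3/4$, so $g(M_N,\theta)\ge1/8$. Thus (3.2) holds if $\tau_{N+1}^{1-a/2}\ge32A/q'_N$.

In every case we can take an integer $\tau_{N+1}\ge2\tau_N$ bounded by a fixed power of $2A\tau_N$. So $\tau_{m+s+1}$ is bounded by a fixed power of $2A$. The budget forces $\tau_{m+s+1}>n$, and the theorem follows. □

## 4. CONSTRUCTION OF RULES WITH THE FEWEST SWITCHES

Assume $m\ge2$ and write $r=r^*$. Section 4.1 describes a rule $\phi^*$ in terms of confidence intervals, which Section 4.2 supplies. Section 4.3 bounds the switches and the regret of $\phi^*$. Section 4.4 treats the case left open by Theorem 3.3(ii).

### 4.1 The Allocation Scheme

Each arm $j$ carries an interval $[L(j),U(j)]$. It starts as $[0,1]$, changes only when $j$ is played, and can only shrink. If an interval ever becomes empty, the rule makes no further switch.

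Let $\ell_h$ be the $h$-th largest of the $p$ lower endpoints. It never decreases. Call arm $j$ *rejected* if $U(j)<\ell_m$. A rejected arm stays rejected.

Removing a rejected arm is harmless. The difficulty arises when no arm in play is rejected, so that the arm removed may have to be brought back. Always removing the lowest arm could leave nearly all arms in doubt. We therefore sometimes remove a higher one, according to a schedule fixed in advance.

*Step 1* List in lexicographic order the nondecreasing words of length exactly $m$ over $\{0,\dots,r-1\}$, as $d^1=(0,\dots,0),d^2,\dots$. For a word $d$ other than the last, let $i(d)$ be the last position $i$ with $d_i<r-1$. The next word keeps $d_1,\dots,d_{i-1}$ and has $d_i+1$ in positions $i,\dots,m$.

For example, when $m=2$ and $r=3$ the words are $00,01,02,11,12,22$, and the positions are $2,2,1,2,1$.

*Step 2* Start with any $m$ arms. Play the current set at least once, and continue until its $m$ intervals are pairwise disjoint. Such a run of stages is a *block*, and its end is a *comparison instant*. At a comparison instant, name the arms in play $x_1,\dots,x_m$, from the highest interval to the lowest.

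The instant is *critical* if $x_m$ is not rejected, in which case no arm in play is rejected. The first comparison instant is critical, because all idle arms then have lower endpoint 0.

At the $k$-th critical instant, let $f_h$ be the number of idle arms with $U(j)\ge\ell_h$. Thus $f_1\le\dots\le f_m$, and $f_m$ counts the idle arms that are not rejected.

a) If $f_m=0$, keep the current set to the end.

b) Otherwise form a new list of these $f_m$ arms, in decreasing order of $U(j)$. Put $i=1$ if $f_1<m$, and $i=i(d^k)$ if $f_1\ge m$. Append $x_i$ to the list, and replace it in play by the first arm on the list.

At a comparison instant that is not critical:

c) Replace $x_m$ by the next arm on the list. If this is the appended arm, keep the resulting set to the end.

The proof of Theorem 4.1 shows that $i(d^k)$ is defined whenever it is needed.

### 4.2 Confidence Intervals

Put $\beta=\gamma\log(\gamma pn^2)$, and let $\bar X_{jt}$ be the average of the first $t$ rewards of arm $j$. After $T$ plays of arm $j$, its interval is
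$$[L(j),U(j)]=[0,1]\cap\bigcap_{t=1}^{T}\Big[\bar X_{jt}-\sqrt{\beta/t},\ \bar X_{jt}+\sqrt{\beta/t}\Big].$$
Let $\mathcal E$ be the event that $|\bar X_{jt}-\theta_j|\le\sqrt{\beta/t}$ for all $j$ and all $t\le n$. By A1,
$$P_\theta(\mathcal E^c)\le1/n. \tag{4.1}$$
On $\mathcal E$ each interval contains the mean of its arm and has length at most $2\sqrt{\beta/T}$. Hence two arms whose means differ by at least $x>0$ have disjoint intervals once each has been played more than $16\beta/x^2$ times.

### 4.3 Upper Bounds on the Switches and the Regret

Let $G(\theta)=\max_Mg(M,\theta)$. Note that $G(\theta)\le\min(m,p-m)\,(\theta_{(1)}-\theta_{(p)})$.

THEOREM 4.1 *Assume A1 and $m\ge2$. For every realization of the rewards, the rule $\phi^*$ satisfies*
$$S_n\le s^*. \tag{4.2}$$
*For every $\theta$ with $\Delta(\theta)>0$,*
$$R_n'(\theta)\le G(\theta)\left[(s^*+1)\Big(\frac{16\beta}{\Delta(\theta)^2}+1\Big)+1\right]. \tag{4.3}$$

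The proof rests on a comparison of consecutive critical instants.

LEMMA 4.1 *Suppose that $x_i$ is removed at a critical instant, and that the next critical instant comes $t$ entries later. Denote quantities at the later instant by primes. Then*
$$m-i+1\le t\le f_i,\qquad f'_m\le f_i-t+1,\qquad f'_h\le\max(f_h-t,0)\ \text{ for }h<i .$$

*Proof* At a critical instant every idle arm has lower endpoint at most $U(x_m)$. Otherwise that arm and $x_1,\dots,x_{m-1}$ would have lower endpoints above $U(x_m)$, and $x_m$ would be rejected. In particular, $\ell_h=L(x_h)$ for $h<m$.

Let $z=x_i$. At the later instant $z$ is still idle, since its return would end all switching, and its interval is unchanged. By the observation just made, $x'_1,\dots,x'_{m-1}$ have lower endpoints above $L(z)$. Hence
$$\ell'_m\ge L(z)\qquad\text{and}\qquad\ell_m'\ge\ell_i. \tag{4.4}$$
The second inequality restates the first when $i<m$. When $i=m$ it holds because $\ell_m$ never decreases.

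The arms $x_{i+1},\dots,x_m$ have upper endpoints below $L(z)$. By (4.4) they are rejected at the later instant, so they have left play. So has $z$, and therefore $t\ge m-i+1$.

The $t$-th arm on the list is in play at the later instant and is not rejected. By (4.4), its upper endpoint was at least $\ell_i$ when the list was formed. Since the list is ordered, $t\le f_i$.

Every arm removed under (c) is rejected. So an idle arm that is not rejected at the later instant is either $z$ or occupies one of the positions $t+1,\dots,f_m$ on the list. The intervals in these positions are unchanged, and exactly $\max(f_h-t,0)$ of them have upper endpoint at least $\ell_h$. Taking $h=i$ and using (4.4) gives the bound on $f_m'$. For $h<i$ we have $U(z)<L(x_h)=\ell_h\le\ell'_h$, which gives the bound on $f_h'$. □

*Proof of (4.2)* Let $\nu_k$ be the number of distinct nonempty prefixes of the words $d^1,\dots,d^k$. Let $N$ be the number of entries made before the $k$-th critical instant. We prove two claims together, by induction on $k$.

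*Claim 1* $N+f_m\le p+r-1$.

*Claim 2* If $f_1\ge m$, then $d^k$ exists, $N\ge\nu_k$, and $N+f_h\le p+d^k_h$ for all $h$.

Claim 2 implies that $d^k$ is not the last word when $f_1\ge m$. For if it were, appendix R2 and (2.2) would give
$$N\ge\nu_k=\binom{r+m}{m}-1\ge s^*,$$
and hence $f_1\le p+r-1-s^*=m-1$. So the choice in (b) is well defined.

For $k=1$ we have $N=\nu_1=m$ and $f_h\le p-m$. Both claims hold, since $r\ge1$.

Suppose that they hold for $k$ and that a further critical instant occurs, after $N'=N+t$ entries. Then $f_1\ge m$. Otherwise $i=1$, and Lemma 4.1 would give $m\le t\le f_1<m$. So $i=i(d^k)$.

The words $d^k$ and $d^{k+1}$ share their first $i-1$ letters. By Lemma 4.1,
$$N'\ge\nu_k+m-i+1\ge\nu_{k+1}.$$
For $h\ge i$, the same lemma gives
$$N'+f_h'\le N'+f_m'\le N+f_i+1\le p+d^k_i+1=p+d^{k+1}_h .$$
The case $h=m$ proves Claim 1.

Finally, let $h<i$ and suppose that $f'_1\ge m$. Then $f_h'>0$, so $f_h'\le f_h-t$ and
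$$N'+f_h'\le p+d_h^k=p+d_h^{k+1}.$$
This proves Claim 2.

From the last critical instant onwards the rule makes at most $f_m+1$ entries. By Claim 1 the total is at most $p+r=m+s^*$, which is (4.2).

*Proof of (4.3)* Work on $\mathcal E$. No interval becomes empty, and every rejected arm is inferior.

When the rule settles on a set, all idle arms are rejected. Under (a) this is immediate. Under (c), every arm on the list has entered, and any of them that left afterwards was rejected, as was every other arm removed under (c). So the final set consists of the $m$-best arms.

Before that there are at most $s^*+1$ blocks, each of at most $16\beta/\Delta(\theta)^2+1$ stages. Each stage costs at most $G(\theta)$. By (4.1), the event $\mathcal E^c$ contributes at most $G(\theta)$ more. □

Theorems 3.1 and 4.1 show that $s^*$ is exactly the least budget permitting regret $O(\Delta^{-2}\log n)$ uniformly in $\theta$. By Theorem 3.2, for $m\ge2$ the least budget permitting regret $O(\log n)$ at every configuration with distinct means is $s^*$ or $s^*-1$.

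### 4.4 Ties Away from the Boundary

Assumption A4 of [1] requires only $\Gamma(\theta)>0$. By Theorem 3.3(ii), a fixed budget gives no logarithmic bound that is polynomial in $1/\Gamma$ when $p\ge2m$. When a majority of the arms is played, it does.

THEOREM 4.2 *Assume A1 and $p<2m$. There is a rule with budget $(p-m)\binom p2$ such that, whenever $\Gamma(\theta)>0$,*
$$R_n'(\theta)\le G(\theta)\left[\binom p2\Big(\frac{16\beta}{\Gamma(\theta)^2}+1\Big)+1\right].$$

*Proof* Use the intervals of Section 4.2, and stop switching if one becomes empty. At least $m$ arms are always unrejected. If at the start of a block there are exactly $m$, play them to the end.

Otherwise let $y$ be the smallest upper endpoint of an unrejected arm, and let $Q$ be the set of unrejected arms whose intervals contain $y$. Choose a set of $m$ arms that contains $Q$ if $|Q|\le m$, and is contained in $Q$ otherwise. Play it until two arms of $Q$ have disjoint intervals, and then start a new block.

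Each completed block makes a new pair of intervals disjoint. Once all pairs are disjoint, exactly $m$ arms are unrejected. So at most $\binom p2$ blocks precede the final set. Each change of set takes at most $p-m$ switches, which gives the budget.

Now work on $\mathcal E$. Unrejected arms outside $Q$ have lower endpoints above $y\ge\ell_m$, so there are at most $m-1$ of them. Hence $Q$ contains an $m$-best arm.

The set $Q$ also contains an inferior arm. Indeed, some inferior arm $j$ is unrejected. If $j\notin Q$, then $\theta_j>y$, so the arm of $Q$ with upper endpoint $y$ is inferior too.

Since $p<2m$, every set of $m$ arms contains an $m$-best arm. Thus the set played either consists of the $m$-best arms, or contains both an $m$-best and an inferior member of $Q$. In the first case the block costs nothing. In the second it lasts at most $16\beta/\Gamma(\theta)^2+1$ stages. The final set costs nothing, and (4.1) completes the proof. □

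## 5. CONCLUSIONS

A second play changes the switching problem qualitatively. With one play, no fixed budget gives a uniform logarithmic regret bound. With $m\ge2$ plays, it is necessary and sufficient to try every arm and to allow $r^*$ returns, where $r^*$ is the least $r$ with $\binom{r+m}{m}-r>p-m$. Both directions come from counting the same nondecreasing words.

The rule of [1] always keeps its $m-1$ best leaders in play, whereas $\phi^*$ sometimes removes the best arm it holds. The two rules serve different aims. The rule $\phi^*$ needs the horizon, and we do not claim that it attains the asymptotically optimal constant of [1, 2]. Its guarantee holds at every horizon, and its switching cost is bounded independently of the horizon and the means.

We have not determined the best exponent in (3.1), which of $s^*-1$ and $s^*$ is the threshold at fixed configurations, or the least budget in Theorem 4.2.

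## APPENDIX

**R1:** For normal rewards with variance $\sigma^2$, A1 is the usual tail bound, and the expectation in A2 equals $\exp(t(\lambda-\lambda')^2/\sigma^2)$. Bernoulli rewards are a special case of Case B, which we now treat.

Let $P_\lambda$ be the transition matrix. By compactness its positive entries are bounded away from zero. Summing over the possible transitions from $x$,
$$\sum_y\frac{P_{\lambda'}(x,y)^2}{P_\lambda(x,y)}=1+\sum_y\frac{(P_{\lambda'}(x,y)-P_\lambda(x,y))^2}{P_\lambda(x,y)}\le1+\kappa(\lambda-\lambda')^2$$
for a suitable $\kappa$. The same bound holds for the initial law. Conditioning one step at a time gives A2.

Let $\Pi_\lambda$ be the matrix whose rows equal the stationary law, and let $h$ be the image of the function $x\mapsto x-\lambda$ under $(I-P_\lambda+\Pi_\lambda)^{-1}$. Then $h(x)-P_\lambda h(x)=x-\lambda$. By continuity, $|h|\le B$ for a constant $B$ independent of $\lambda$. We have
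$$\sum_{i=1}^t(X_i-\lambda)=h(X_1)-h(X_{t+1})+\sum_{i=1}^t\big(h(X_{i+1})-P_\lambda h(X_i)\big),$$
and the last sum is a martingale with increments bounded by $2B$. If $tx\ge4B$, Azuma's inequality gives
$$P_\lambda^t\{|\bar X_t-\lambda|>x\}\le2\exp\big(-tx^2/(32B^2)\big).$$
If $x\ge2B$ the left side is zero. If $tx<4B$ and $x<2B$ the right side exceeds 1. So A1 holds with $\gamma=\max(2,32B^2)$.

**R2:** A nondecreasing word of length at most $m$ over $r$ letters is determined by $r$ nonnegative multiplicities with sum at most $m$. There are $\binom{r+m}{m}$ such words, including the empty one. For $r\ge1$, each is a prefix of a nondecreasing word of length exactly $m$.

With $s=p-m+r$, the inequality in (2.2) reads $\psi(r)>p-m$, where
$$\psi(r)=\binom{r+m}{m}-r .$$
Since $\psi(r+1)-\psi(r)=\binom{r+m}{m-1}-1\ge0$, it holds for every $s\ge s^*$. The statements following (2.2) come from these values:

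- $\psi(0)=1$ and $\psi(1)=m$;
- $\psi\equiv1$ for $m=1$;
- $\psi(r)=1+r(r+1)/2$ for $m=2$;
- $\psi(r)\sim r^m/m!$ as $r\to\infty$, for fixed $m\ge2$.
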